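\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\logit}{\operatorname{logit}}

\title{The Optimal Price of Reconciling the Right to Explanation\\ with the Right to be Forgotten}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A counterfactual explanation promises an applicant a favorable decision, and deleting training data can break that promise. Existing remedies demand extra effort from the applicant, and their guarantees against deletion cover only smooth, well-conditioned models. We show that the conflict can be removed during training, and we determine the price in accuracy. For every class of VC dimension $d$, we construct a learner that unlearns exactly and never rejects a previously accepted point during any sequence of $k$ deletions. Hence every valid explanation, from any method and under any cost function, remains valid at no extra cost. With $n$ samples the excess error is $\widetilde O(\sqrt{d/n}+dk/n)$. We prove a matching lower bound for every class, even for systems that unlearn approximately and sometimes break their promises. Known stable learners give only $\widetilde O(\sqrt{dk/n})$. In particular, about $\sqrt{n/d}$ adversarial deletions are statistically free. We also give an efficient deterministic wrapper for arbitrary training algorithms, and we show that the square-root rate is optimal if absolute recourse cost is added to the objective.
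\end{abstract}

\section{Introduction}
An organization that uses a learned model for lending or hiring may owe its users two things. A rejected applicant can ask what to change in order to be accepted. This is the \emph{right to explanation}, usually implemented by counterfactual explanations \citep{wachter}. A person in the training set can ask for the model to be rebuilt without their record. This is the \emph{right to be forgotten}, usually implemented by machine unlearning \citep{sisa}.

Meeting the second obligation can void the first. \citet{pawelczyk} found that two well-chosen deletions may invalidate up to 95\% of the explanations already issued. \citet{krishna} responded with ROCERF, which keeps the learner fixed and moves each explanation further into the accepted region, so that it survives any $k$ deletions from $n$ records. They bound the extra cost by $O(k/n)$ for regularized logistic regression. Their nonlinear result needs a uniformly invertible Hessian, and both results assume that a robust explanation exists. This leaves open whether the two rights are compatible for trees, neural networks or even unregularized linear classifiers, and whether any loss is unavoidable.

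We answer both questions by designing the learner instead of the explanation. Our framework, MOnotone REtraining (MORE), produces models whose accepted region can only grow as records are deleted. No explanation is ever invalidated, so applicants pay nothing for robustness. The difficulty is to keep such a model accurate. It must begin strict enough to leave room for every possible sequence of deletions, and it must end lenient enough to honor every promise that might have been made.

Our main result is that, for every class of VC dimension $d\ge2$, the optimal excess error is
\[
\widetilde\Theta\Big(\sqrt{d/n}+dk/n\Big)
\]
as long as this is below one (Theorems~\ref{thm:main} and~\ref{thm:lower}). No convexity, smoothness or noise condition is needed. The first term is the error of learning without deletions. The second is quadratically smaller than what earlier stable learners provide, and smaller than the optimal error under targeted poisoning. Our learner outputs acceptance probabilities, and Theorem~\ref{thm:round} rounds them to a single binary classifier at the same rate. Theorem~\ref{thm:wrap} gives an efficient deterministic construction, with a weaker rate, on top of any training algorithm. Theorem~\ref{thm:abs} determines the price when the applicants' absolute effort must also be near-optimal.

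\section{Related Work}
Most work on robust recourse fixes a set of possible future models and searches for a point that all of them accept. The set may consist of parameter perturbations \citep{roar}, nearly optimal models \citep{ellice}, re-randomized ensembles \citep{forel}, or models retrained after deletions \citep{krishna}. We use the last notion of validity, but we choose the learner. Our results therefore do not apply to a model that has already been trained.

The closest general guarantees concern instance-targeted poisoning, where an adversary alters $k$ records after seeing the test point and its label. The optimal error is $\Theta(dk/n)$ in the realizable case \citep{hanneke}, and the optimal agnostic excess error is $\widetilde\Theta(\sqrt{dk/n})$ \citep{chornomaz}. The points that the latter learner accepts under every alteration form a robust region with excess error $\widetilde O(\sqrt{dk/n})$. The stable learner of \citet{dagan} leads to the same rate (Section~\ref{sec:construction}). We know of no better earlier bound for our agnostic problem.

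We borrow several tools. The ensemble in Appendix~\ref{app:ensemble} is a variant of the private prediction algorithms of \citet{dwork}, \citet{dagan} and \citet{li}, which combine subsampling, relabeling and the exponential mechanism. Only its form, tailored to our stability condition, is ours. \citet{bousquet} use the disagreement region of two good classifiers to obtain fast rates with abstention. Randomized rounding of predictions in the absence of heavy points appears in \citet{blanc}. Sharded voting is used for unlearning by \citet{sisa} and for certification by \citet{levine}. Our lower bounds use independent biased coins, as do those of \citet{dwork} and \citet{chornomaz}. The main new ingredient is the update rule~\eqref{eq:more}, which turns approximate stability into exact monotonicity at a cost of only $k/16$ additional training errors.

\section{Our Framework MORE}

\subsection{Problem Definition}
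A dataset $D$ is a finite multiset of records $(x,y)\in\X\times\{-1,1\}$. The original size $n$ and the deletion budget $k$, with $1\le k\le n/2$, are public parameters. We call $D$ \emph{admissible} if $n-k\le|D|\le n$. The benchmark class $\Hc\subseteq\{0,1\}^\X$ has VC dimension $d\ge1$. We assume the usual measurability conditions, take $\delta\in(0,1)$, and write $C$ for universal constants.

A learner maps each admissible $D$ to a score $q_D:\X\to[0,1]$. Each applicant draws a uniform \emph{ticket} $u\in(0,1)$ once and keeps it. That applicant is accepted on the set $A_D=\{x:q_D(x)\ge u\}$. For binary scores the ticket plays no role. The error under a distribution $P$ is
\[
R(q)=P(y=1)-\E_P[y\,q(x)].
\]
Its empirical counterpart is determined by the \emph{gain} $G_D(q)=\sum_{(x,y)\in D}y\,q(x)$.

\begin{definition}[Counterfactual Explanations]
Let $c:\X\times\X\to[0,\infty]$ be a cost function, with infinite values for infeasible actions. A \emph{counterfactual explanation} (CFE) of $x_0$ minimizes $c(x_0,x)$ over $x\in A_D$. A \emph{removal-robust CFE} minimizes it over $x\in\bigcap_{D'}A_{D'}$, where $D'$ ranges over the admissible subsets of $D$.
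\end{definition}

For $|D|=n$, the second notion is that of \citet{krishna}, with general costs and with at most $k$ deletions in place of exactly $k$.

\begin{definition}[Deletion-Monotone Learner]
A learner is \emph{deletion-monotone} if $q_{D'}\ge q_D$ pointwise for all admissible $D'\subseteq D$. A learner with a random seed is deletion-monotone if this holds for every seed.
\end{definition}

The two kinds of CFE have the same feasible set, for all $D$ and $u$, exactly when the learner is deletion-monotone. This includes explanations issued between deletions, and deletions chosen after seeing those explanations.

\subsection{Constructing a Deletion-Monotone Learner}\label{sec:construction}

\paragraph{A First Attempt.}
Suppose that a score $p_D$ changes by at most $\gamma\le1/k$ per deletion. Then $(1-k\gamma)p_D+\gamma(n-|D|)$ is deletion-monotone, and its error is within $k\gamma$ of that of $p_D$. Such stability itself costs $\widetilde\Theta(d/(\gamma n))$ \citep{dagan}. The best choice of $\gamma$ gives $\widetilde O(\sqrt{dk/n})$. To do better, we must keep $\gamma$ of order $1/k$. The score must then drift by a constant amount, at almost no cost in error.

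\paragraph{Stable Ensembles.}
We start from a distribution over predictors that is stable in a multiplicative sense.

\begin{definition}[Stable Ensemble]
An \emph{ensemble} maps each $D$ to a finitely supported distribution $\Pi_D$ on functions $f:\X\to[0,1]$. Let $p_D=\E_{f\sim\Pi_D}f$. The ensemble is \emph{$\gamma$-stable} if, whenever $D'$ is $D$ with one record removed,
\begin{align}
&\Pi_D\ge(1-\gamma)\Pi_{D'}\quad\text{as measures},\label{eq:s1}\\
&p_D\le(1+\gamma)p_{D'}\quad\text{and}\quad 1-p_D\le(1+\gamma)(1-p_{D'}).\label{eq:s2}
\end{align}
\end{definition}

Appendix~\ref{app:ensemble} constructs an accurate stable ensemble for every VC class.

\paragraph{Drifting on Disagreements.}
Let $f\oplus g=f+g-2fg\in[0,1]$, which for binary predictors indicates their disagreement region. Let $\clip$ be the projection onto $[-1,1]$. Given a $1/(32k)$-stable ensemble, MORE outputs
\begin{equation}\label{eq:more}
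\begin{split}
q_D&=p_D+\E_{f,g\sim\Pi_D}\big[b_D(f,g)\,(f\oplus g)\big],\\
b_D(f,g)&=\frac14\clip\Big(\frac{G_D(f\oplus g)}{k}\Big)+\frac14\Big(\frac{2(n-|D|)}{k}-1\Big),
\end{split}
\end{equation}
where $f$ and $g$ are independent.

In words, we draw two predictors and follow them where they agree. Where they disagree, we accept with probability $\frac12+b_D$. The second term of $b_D$ is the drift, which grows with each deletion. The first term leans toward the majority label of the disagreement region. If that region has balanced labels, the drift is harmless. If it does not, the first term earns at least what the drift loses.

\subsection{Practical Considerations}

\paragraph{Unlearning.}
The output depends only on the retained records and the public parameters. It is exactly what the same learner would return had the deleted records never been collected. No earlier model or explanation has to be stored.

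\paragraph{Computation Costs.}
The optimal learner averages over exponentially many subsamples, so Theorem~\ref{thm:main} is an information-theoretic result. The wrapper of Theorem~\ref{thm:wrap}, with sharded training, retrains at most one small model per deletion.

\paragraph{A Special Case: Finite Classes.}
For finite $\Hc$, the distribution $\Pi_D(h)\propto\exp(\gamma G_D(h)/4)$ is $\gamma$-stable. Its expected gain is within $4\ln|\Hc|/\gamma$ of the maximum. The proof of Theorem~\ref{thm:main} then gives $k\ln|\Hc|/n$ as the second term of the bound.

\section{Theoretical Analysis of Validity and Cost}
We first determine the optimal error for VC classes. We then treat arbitrary training algorithms, and finally the absolute cost of recourse.

\subsection{Analysis on VC Classes}

\begin{theorem}[Validity, Cost and Accuracy]\label{thm:main}
MORE, with the ensemble of Appendix~\ref{app:ensemble}, is deletion-monotone. Thus every CFE is removal-robust, and the extra cost is zero for every cost function. For every $P$, with probability at least $1-\delta$ over $D\sim P^n$, all admissible $D'\subseteq D$ satisfy
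\[
R(q_{D'})\le\inf_{h\in\Hc}R(h)+C\sqrt{\frac{d+\ln(1/\delta)}{n}}+C\,\frac{dk}{n}\ln^2\Big(e+\frac{n}{dk}\Big).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Write $p=p_D(x)$. By multiplicative stability, the change of ensemble caused by one deletion moves the score by $O(\gamma\,p(1-p))$. Two predictors disagree at $x$ with probability $2p(1-p)$, so the drift raises the score by $\Omega(p(1-p)/k)$. The drift wins at every point. For accuracy, each pair loses at most $k/16$ in gain. The full proof is in Appendix~\ref{app:main}.
\end{proof}

The bound covers the strict initial model as well as every later one. For $k\le\sqrt{n/d}/\ln^2(e+n/d)$ it equals, up to a constant factor, the minimax rate without deletions.

The next result shows that no system does substantially better. A \emph{system} consists of a randomized learner $\mathcal A$ and an update procedure, which handles deletions and may use any stored state.

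\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\Hc$ be any class with $d\ge2$. Suppose that for every $D$ of size $n$, every $S\subseteq D$ of size $k$, and every $x$:
\begin{enumerate}
\item[(i)] the law of the updated model is within total variation distance $1/8$ of that of $\mathcal A(D\setminus S)$;
\item[(ii)] with probability at least $7/8$, if $x$ is accepted before the deletion then it is accepted afterward.
\end{enumerate}
Then for some $P$ and some $N\in\{n-k,n\}$,
\[
\E_{D\sim P^N}R(\mathcal A(D))-\inf_{h\in\Hc}R(h)=\Omega\Big(\min\big\{1,\sqrt{d/n}+dk/n\big\}\Big).
\]
\end{theorem}

Condition (ii) is what validity requires for an applicant whose only feasible action is to move to $x$. The proof, in Appendix~\ref{app:lower}, deletes the positive records at one shattered point. The two theorems match up to a squared logarithm, and up to constants for $\Hc=\{0,1\}^d$. They also show that a finite deletion budget is unavoidable: constant accuracy allows $k=\Theta(n/d)$ and no more.

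Tickets can be removed on countable domains, such as finite-precision feature spaces. Let $N_D(x)$ be the sum of the labels of the records at $x$. Let $(\xi_x)_{x\in\X}$ be a seed of independent standard logistic variables, and put $\theta=\min\{1/(32k),n^{-1/2}\}$.

\begin{theorem}[A Single Binary Classifier]\label{thm:round}
Let $\X$ be countable and let $q_D$ be as in Theorem~\ref{thm:main}. The classifier
\[
F_D(x)=\ind\big[\logit q_D(x)+\theta N_D(x)\ge\xi_x\big]
\]
is deletion-monotone. Let $D\sim P^n$, and let an admissible $D'\subseteq D$ be chosen with knowledge of $D$ but independently of the seed. With probability at least $1-\delta$,
\[
R(F_{D'})\le R(q_{D'})+C\ln(e/\delta)\big(n^{-1/2}+k/n\big).
\]
\end{theorem}

The term $\theta N_D$ compensates for the rounding noise at frequent points (Appendix~\ref{app:round}).

\begin{remark}
Independence from the seed is needed only for accuracy. The rounded classifier can have an irregular boundary, so tickets or the next construction are more natural for continuous features.
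\end{remark}

\subsection{Analysis on Arbitrary Training Algorithms}
Suppose that each record is permanently marked for training or for validation, and that there are initially $m$ validation records. Records of both kinds may be deleted.

\begin{theorem}[Deterministic Wrapper]\label{thm:wrap}
Let $p_D:\X\to[0,1]$ depend only on the training records, and suppose that one deletion changes it by at most $\gamma$ at every point. There is a threshold $t_D$, computable by sorting the validation scores, such that $F_D=\ind[p_D>t_D]$ is deletion-monotone. With probability at least $1-\delta$ over $D\sim P^n$, all admissible $D'\subseteq D$ satisfy
\[
R(F_{D'})\le R(p_D)+6k\gamma+\frac{2k}{m}+C\sqrt{\frac{\ln(e/\delta)}{m}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:wrap}. To apply the theorem, assign the training records permanently to $M$ shards, train any model on each shard with a fixed seed, and let $p_D$ be the fraction of positive votes. Then $\gamma=1/M$, and $R(p_D)$ is the average error of the shard models. This covers neural networks and forests without any assumption on how they are trained.

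For a VC class with $dk\le n$, one can instead take $m=\lfloor n/2\rfloor$ and the ensemble of Appendix~\ref{app:ensemble} with $\gamma=\sqrt{d/(kn)}$. By Lemmas~\ref{lem:ens} and~\ref{lem:gen}, this gives a fully deterministic classifier with excess error $\widetilde O(\sqrt{dk/n})$.

\subsection{Analysis of the Absolute Cost}
Like \citet{krishna}, we have so far measured cost relative to the ordinary CFE of the deployed model. One may also want the deployed model to compete with $\Hc$ in the effort that it demands. For a known cost function with $c(x,x)=0$ and an accepted set $A$, define
\[
J(A)=R(\ind_A)+\tfrac12\,\E_{x\sim P}\min\Big\{1,\inf_{z\in A}c(x,z)\Big\}.
\]
We identify each $h\in\Hc$ with its accepted set.

\begin{theorem}[Error and Absolute Cost]\label{thm:abs}
(a) For every finite $\Hc$ and every $c$, there is a seeded deletion-monotone learner with binary outputs such that, for every $P$ and $D\sim P^n$,
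\[
\E\max_{\text{admissible }D'\subseteq D}J(A_{D'})\le\min_{h\in\Hc}J(h)+C\sqrt{k\ln|\Hc|/n}.
\]
(b) Let $k\ge12\ln n$, and let $m\ge1$ be an integer with $mk\le n/16$. There are a class of size $2^m$ and a cost function with the following property. For every deletion-monotone learner, there are $P$ and $N\in\{n-k,n\}$ such that the expected excess of $J$ on $N$ samples is $\Omega(\sqrt{mk/n})$.
\end{theorem}

The proof is in Appendix~\ref{app:abs}. Error is additive over the accepted set, which is what lets MORE move freely between the intersection and the union of two good classifiers. Recourse cost is not additive, and part (b) shows that the linear rate is then lost.

\section{Conclusions}
The right to explanation and the right to be forgotten can be honored together for every class of finite VC dimension. Unlearning is exact, no explanation is invalidated within the deletion budget, and applicants bear no extra cost. The price is $\widetilde\Theta(dk/n)$ in excess error. Our study is theoretical and reports no experiments. It leaves open the logarithmic factors, whether the optimal rate can be attained efficiently, and whether a binary classifier without any randomness can attain it.

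\appendix

\section{The Ensemble Algorithm}\label{app:ensemble}
Given $\gamma\in(0,1]$, set
\[
\rho=\gamma/32,\qquad L=\ln(e+\gamma n/d),\qquad B=\lceil2L\rceil,\qquad \sigma(t)=1/(1+e^{-t}).
\]
Fix a rule that maps every labeled multiset realizable by $\Hc$ to a consistent member of $\Hc$. The distribution $\Pi_D$ is the law of the function $f$ produced as follows.
\begin{enumerate}
\item Independently, leave each record out with probability $1-\rho$, and otherwise put it in a uniformly random one of $B$ shards $T_1,\dots,T_B$. Let $T$ be the union of the shards.
\item For each labeling $\lambda$ of $T$ by a member of $\Hc$, let $h_\lambda$ maximize $G_D$ among the members of $\Hc$ that induce $\lambda$. Draw $\lambda$ with probability proportional to $w_D(\lambda)=\exp(\rho\,G_D(h_\lambda))$.
\item Let $h_j$ be the output of the fixed rule on $T_j$ labeled by $\lambda$. Return $f=\sigma\big(\sum_{j=1}^B(2h_j-1)\big)$.
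\end{enumerate}
We call $h_\lambda$ the \emph{anchor} of $f$. The learner takes exact expectations over $\Pi_D$, so its score is a deterministic function of $D$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Useful Facts of VC Classes}
We use three standard facts \citep{blumer,talagrand,dgl}.
\begin{enumerate}
\item[(F1)] The class $\Hc$ induces at most $(e+em/d)^d$ labelings on $m$ points. The class $\{h\oplus h':h,h'\in\Hc\}$ has VC dimension $O(d)$.
\item[(F2)] For $m\ge0$ independent draws from any distribution $\mu$, the supremum of $\mu(h\ne h')$ over $h,h'\in\Hc$ that agree on the draws has expectation at most $Cd\ln(e+m/d)/(m+1)$.
\item[(F3)] For a class of events of VC dimension $v\ge1$ and $n$ independent draws, with probability at least $1-\delta$ all empirical frequencies are within $C\sqrt{(v+\ln(1/\delta))/n}$ of their probabilities.
\end{enumerate}

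\subsection{Lemmas}

\begin{lemma}[Monotonization]\label{lem:pair}
For any $\gamma$-stable ensemble with $\gamma=1/(32k)$, the score~\eqref{eq:more} takes values in $[0,1]$ and satisfies $G_D(q_D)\ge G_D(p_D)-k/16$. If $D'$ is $D$ with one record removed and both are admissible, then
\begin{equation}\label{eq:strict}
q_{D'}-q_D\ge\frac{q_{D'}(1-q_{D'})}{16k}.
\end{equation}
\end{lemma}

\begin{proof}
We have $|b_D|\le1/2$ and $\E[f\oplus g]=2p_D(1-p_D)$. Therefore
\begin{equation}\label{eq:range}
p_D^2\le q_D\le2p_D-p_D^2.
\end{equation}
For a pair with $t=G_D(f\oplus g)$,
\[
b_D(f,g)\,t\ge\frac{|t|}4\Big(\min\Big\{\frac{|t|}k,1\Big\}-1\Big)\ge-\frac k{16}.
\]
The bound on the gain follows because $G_D$ is linear.

For~\eqref{eq:strict}, fix $x$ and mark by a prime every quantity that belongs to $D'$. Put $v=p'(1-p')$ and $X(f,g)=(f\oplus g)(x)\ge0$. Let $\E$ and $\E'$ denote expectation under $\Pi\otimes\Pi$ and $\Pi'\otimes\Pi'$, so that $\E'X=2v$. Then
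\[
q'-q=\E'[(b'-b)X]-(p-p')-\big(\E[bX]-\E'[bX]\big).
\]
We bound the three terms in turn.

For a fixed pair, the deletion changes $G_D(f\oplus g)$ by at most one. Hence $b'-b\ge\frac14(\frac2k-\frac1k)$, and the first term is at least $v/(2k)$.

Next, \eqref{eq:s2} gives $p-p'\le\gamma p'$. Integrating $1-f(x)$ in~\eqref{eq:s1} gives $p-p'\le\gamma(1-p')$. Thus $p-p'\le\gamma\min\{p',1-p'\}\le2\gamma v$.

Finally, by~\eqref{eq:s1} the measure $\nu=\Pi\otimes\Pi-(1-\gamma)^2\,\Pi'\otimes\Pi'$ is nonnegative. By~\eqref{eq:s2},
\[
\int X\,d\nu=2p(1-p)-2(1-\gamma)^2v\le2v\big[(1+\gamma)^2-(1-\gamma)^2\big]=8\gamma v.
\]
Since $|b|\le1/2$,
\[
\E[bX]-\E'[bX]=\int bX\,d\nu-\big(1-(1-\gamma)^2\big)\E'[bX]\le4\gamma v+2\gamma v.
\]
Altogether $q'-q\ge v/(2k)-8\gamma v=v/(4k)$. By~\eqref{eq:range}, $q'\le2p'$ and $1-q'\le2(1-p')$, so $q'(1-q')\le4v$.
\end{proof}

For the ensemble of Appendix~\ref{app:ensemble}, define
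\[
r_D(x)=e^{-B/2}+\frac4B\sum_{j=1}^B\Pr[h_j(x)\ne h_\lambda(x)],\qquad\alpha=\frac{dL^2}{\gamma n}.
\]

\begin{lemma}[Stability and Training Error]\label{lem:ens}
The ensemble is $\gamma$-stable. If $|D|\le n$, then $\E|f(x)-h_\lambda(x)|\le r_D(x)$ for all $x$, and
\[
\sum_{(x,y)\in D}r_D(x)\le C\alpha n,\qquad G_D(p_D)\ge\max_{h\in\Hc}G_D(h)-C\alpha n.
\]
\end{lemma}

\begin{proof}
Let $D'$ be $D$ with a record $z$ removed, and condition on the placement of the records of $D'$.

Suppose that $z$ is left out. The labelings and the resulting functions are then the same for $D$ and $D'$. Each weight changes by a factor in $[e^{-\rho},e^\rho]$, so each probability changes by a factor in $[e^{-2\rho},e^{2\rho}]$. This case alone gives $\Pi_D\ge(1-\rho)e^{-2\rho}\Pi_{D'}$, which implies~\eqref{eq:s1}.

Suppose that $z$ is put in a shard. Each labeling $\lambda$ for $D'$ has one or two extensions to $z$. Each extension has weight at most $e^\rho w_{D'}(\lambda)$, and one has weight at least $e^{-\rho}w_{D'}(\lambda)$. The total probability of the extensions is therefore at most $2e^{2\rho}$ times that of $\lambda$. Passing to an extension changes only one $h_j$, so it multiplies $f$ and $1-f$ by at most $e^2$. Combining the two cases,
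\[
p_D\le e^{2\rho}(1-\rho+2e^2\rho)\,p_{D'}\le e^{16\rho}p_{D'}\le(1+\gamma)p_{D'}.
\]
The same computation applies to $1-p_D$, which proves~\eqref{eq:s2}.

If at most $B/4$ of the votes at $x$ differ from the anchor, then $|f(x)-h_\lambda(x)|\le e^{-B/2}$. Otherwise $\frac4B\sum_j\ind[h_j(x)\ne h_\lambda(x)]\ge1$. This gives the pointwise bound.

Let $\Delta_j$ be the largest number of records of $D$ on which two members of $\Hc$ can differ while agreeing on $T_j$. Given $|T_j|=m$, the shard is a uniform $m$-subset of $D$, and it can be coupled to contain $m$ independent uniform draws from $D$. The variable $m$ is binomial with parameters $|D|$ and $\rho/B$. An increasing and a decreasing function of $m$ are negatively correlated, so (F2) gives
\[
\E\Delta_j\le Cd\,|D|\;\E\ln(e+m/d)\;\E\frac1{m+1}\le\frac{CdLB}{\rho}.
\]
Here we used Jensen's inequality and $\E(m+1)^{-1}\le B/(\rho(|D|+1))$. The functions $h_j$ and $h_\lambda$ agree on $T_j$. Also $ne^{-B/2}\le d/\gamma$ and $B\le3L$. The bound on $\sum r_D$ follows.

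Given $T$, let $K$ be the number of labelings. The entropy of $\lambda$ is at most $\ln K$, so
\[
\rho\,\E[G_D(h_\lambda)\mid T]\ge\ln\sum_\lambda w_D(\lambda)-\ln K\ge\rho\max_{h\in\Hc}G_D(h)-\ln K.
\]
By (F1) and Jensen's inequality, $\E\ln K\le d\ln(e+e\rho n/d)\le dL$. Replacing the anchor by $f$ loses at most $\sum r_D$ in expected gain.
\end{proof}

\begin{lemma}[Generalization]\label{lem:gen}
Let $\varepsilon=\sqrt{(d+\ln(1/\delta))/n}+k/n$, where $k=0$ is allowed. With probability at least $1-\delta$ over $D\sim P^n$, the following holds for all admissible $D'\subseteq D$. Every $q\in\Hc$, and every $q=p_{D'}+\E_{f,g\sim\Pi_{D'}}[b(f,g)(f\oplus g)]$ with $|b|\le1/2$, satisfies
\[
\big|G_{D'}(q)/n-\E_P[y\,q(x)]\big|\le C(\alpha+\varepsilon).
\]
\end{lemma}

\begin{proof}
Consider the functions $yh(x)$, $y(h\oplus h')(x)$ and $(h\oplus h')(x)$ for $h,h'\in\Hc$. By (F1) and (F3), with probability at least $1-\delta$ their averages over $D$ are all within $C\varepsilon$ of their expectations. Deletions change each sum by at most $k$. So the same holds for the sums over every admissible $D'$, divided by $n$. This covers $q\in\Hc$. With Lemma~\ref{lem:ens} it also gives $\E_P\,r_{D'}(x)\le C(\alpha+\varepsilon)$, because $r_{D'}$ is a constant plus four times a mixture of functions $h\oplus h'$.

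Now let $h$ and $h'$ be the anchors of $f$ and $g$, and put
\[
\tilde q=\E\big[(h+h')/2+b(f,g)(h\oplus h')\big].
\]
By linearity, $|G_{D'}(\tilde q)/n-\E_P[y\tilde q(x)]|\le C\varepsilon$. For $|b|\le1/2$, the map $(s,t)\mapsto(s+t)/2+b(s+t-2st)$ is 1-Lipschitz in each argument on $[0,1]^2$. Hence $|q-\tilde q|\le2r_{D'}$ pointwise. Both the empirical and the population mean of $r_{D'}$ are at most $C(\alpha+\varepsilon)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Take $\gamma=1/(32k)$. Lemmas~\ref{lem:pair} and~\ref{lem:ens} give monotonicity for one deletion, and hence for any admissible sequence. They also give
\[
G_{D'}(q_{D'})\ge\max_{h\in\Hc}G_{D'}(h)-C\alpha n-k/16.
\]
Apply Lemma~\ref{lem:gen} to both sides, and use $\alpha\le32(dk/n)\ln^2(e+n/(dk))$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{lemma}[Deletion Coupling]\label{lem:couple}
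Let $P\ge(1-\kappa)P'$ as measures, with $\kappa\in(0,1)$. A randomized rule can delete $k$ records from $D\sim P^n$ so that the law of the remainder is within total variation distance $\Pr[\mathrm{Bin}(n,\kappa)>k]$ of $P'^{\,n-k}$.
\end{lemma}

\begin{proof}
Write $P=(1-\kappa)P'+\kappa Q$, and mark the records that come from $Q$. If at most $k$ are marked, keep the first $n-k$ unmarked records. Given the marks, these are independent draws from $P'$. Otherwise delete any $k$ records.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The bound $\Omega(\min\{1,\sqrt{d/n}\})$ holds for every learner \citep[Chapter~14]{dgl}. It remains to prove the bound $\Omega(\min\{1,dk/n\})$.

Let $x_0,\dots,x_m$ be shattered, where $m=d-1$, and put $\mu=\min\{k/(16n),1/(6m)\}$. For $a\in\{0,1\}^m$, let $P_a$ give mass $\mu$ to $(x_i,-1)$ and mass $2\mu a_i$ to $(x_i,1)$, for each $i\ge1$. The remaining mass, at least $1/2$, goes to $(x_0,1)$. The Bayes classifier is realized by $\Hc$, and every score $q$ has excess error at least $\mu\sum_{i=1}^m|q(x_i)-a_i|$.

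Suppose $a_i=1$, and let $a'$ be $a$ with this coordinate set to zero. Passing from $P_a$ to $P_{a'}$ moves mass $2\mu$ to an atom of mass at least $1/2$. Hence $P_a\ge(1-4\mu)P_{a'}$. Since $4\mu n\le k/4$, Markov's inequality bounds the distance in Lemma~\ref{lem:couple} by $1/4$.

Let $s$ be the probability that $\mathcal A$ accepts $x_i$ when trained on $P_a^n$. Let $s'$ be that probability for $P_{a'}^{n-k}$. Condition (ii), condition (i) and the coupling give
\[
s\le s'+\tfrac18+\tfrac18+\tfrac14,\qquad\text{that is,}\qquad(1-s)+s'\ge\tfrac12.
\]
Average over uniform $a$ and sum over $i$. The expected excess errors at sizes $n$ and $n-k$ add up to at least $\mu m/4$. One of them is therefore at least $\mu m/8\ge\min\{1,dk/n\}/256$ for some $a$.
\end{proof}

\section{Proof of Theorem~\ref{thm:round}}\label{app:round}
All functions in the ensemble take values in $(0,1)$, so by~\eqref{eq:range} the scores do too. Let $q$ and $q'$ be the scores at $x$ before and after one deletion, and put $\kappa=1/(16k)$. By~\eqref{eq:strict},
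\[
\logit q'-\logit q=\ln\frac{q'}q+\ln\frac{1-q}{1-q'}\ge\kappa(1-q')+\ln(1+\kappa q')\ge\frac\kappa2\ge\theta.
\]
The deletion lowers $\theta N_D(x)$ by at most $\theta$. This proves monotonicity for every seed.

For accuracy, condition on $D$ and $D'$, and write $q_x=q_{D'}(x)$ and $N_x=N_{D'}(x)$. Let $v_x=n(P(x,1)-P(x,-1))$. Then
\[
Z:=n\big(R(F_{D'})-R(q_{D'})\big)=-\sum_xv_x\big(F_{D'}(x)-q_x\big),
\]
and the series converges absolutely. The variables $F_{D'}(x)$ are independent, with means $\sigma(\logit q_x+\theta N_x)$.

Let $\Lambda_x(t)=\ln(1-q_x+q_xe^t)-q_xt$. Jensen's inequality and Hoeffding's lemma give $0\le\Lambda_x(t)\le t^2/8$. A direct computation gives
\[
\ln\E e^{\theta Z}=\sum_x\big[\Lambda_x(\theta N_x-\theta v_x)-\Lambda_x(\theta N_x)\big]\le\frac{\theta^2}8\|N_{D'}-v\|_2^2.
\]
So with probability at least $1-\delta/2$ we have $Z\le\theta\|N_{D'}-v\|_2^2/8+\ln(2/\delta)/\theta$.

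Now $\|N_{D'}-N_D\|_2\le k$ and $\E\|N_D-v\|_2^2\le n$. Replacing one record changes $\|N_D-v\|_2$ by at most two. By McDiarmid's inequality, with probability at least $1-\delta/2$,
\[
\|N_D-v\|_2\le\sqrt n+\sqrt{2n\ln(2/\delta)}.
\]
Finally, $\theta n\le\sqrt n$, $\theta k^2\le k$ and $1/\theta\le32k+\sqrt n$. Hence $Z\le C\ln(e/\delta)(\sqrt n+k)$. \qed

\section{Proof of Theorem~\ref{thm:wrap}}\label{app:wrap}
Consider the dataset after $j$ deletions. Let $p$ be its score and $V$ its validation set. Define a margin error and an average error, both normalized by the public number $m$:
\begin{align*}
e_j(t)&=\frac1m\sum_{(x,y)\in V}\ind\big[(y=1,\ p(x)\le t+w_j)\text{ or }(y=-1,\ p(x)>t-w_j)\big],\qquad w_j=(4k-j)\gamma,\\
\ell_j&=\frac1m\sum_{(x,y)\in V}\big|p(x)-\ind[y=1]\big|.
\end{align*}
Call $t\in[0,1]$ \emph{good} if $e_j(t)\le\ell_j+4k\gamma+j(\gamma+1/m)$. A good value exists because $\int_0^1e_j\le\ell_j+w_j$. A smallest one, $t_j^*$, exists because $e_j$ is a right-continuous step function. The wrapper uses the threshold $t_j^*+(k-j)\gamma$.

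A further deletion moves $p$ by at most $\gamma$, narrows the margin by $\gamma$, and does not enlarge $V$. Thus $e_{j+1}\le e_j$. Also $\ell_{j+1}\ge\ell_j-\gamma-1/m$. Every good value therefore stays good, and $t^*_{j+1}\le t^*_j$. The threshold falls by at least $\gamma$ while each score falls by at most $\gamma$. This proves monotonicity.

Let $p_0$ be the original score, which is independent of the original validation set. By (F3) and Hoeffding's inequality, with probability at least $1-\delta$ the validation estimates of $R(p_0)$ and of all the events
\[
E_t=\{y=1,\ p_0(x)\le t+2k\gamma\}\cup\{y=-1,\ p_0(x)>t-k\gamma\}
\]
are accurate to $\varepsilon=C\sqrt{\ln(e/\delta)/m}$. Since $|p-p_0|\le k\gamma$, every mistake of the current classifier lies in $E_{t_j^*}$. Since $w_j\ge3k\gamma$, every retained validation record in $E_{t_j^*}$ is counted by $e_j(t_j^*)$. Therefore
\[
R(F_{D'})\le e_j(t^*_j)+\frac km+\varepsilon\le\ell_j+5k\gamma+\frac{2k}m+\varepsilon.
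\]
To finish, use $\ell_j\le\ell_0+k\gamma\le R(p_0)+k\gamma+\varepsilon$. \qed

\section{Proof of Theorem~\ref{thm:abs}}\label{app:abs}

\paragraph{Part (a).}
We may assume $|\Hc|\ge2$. The objective $J(h)$ is the mean of a per-record loss in $[0,3/2]$. Let $\ell_D(h)$ be the sum of this loss over $D$, and put $\beta=\sqrt{\ln|\Hc|/(kn)}$. The seed consists of independent standard Gumbel variables $\zeta_h$. Define $s_D(h)=\zeta_h/\beta-\ell_D(h)$ and
\[
\Hc_D=\Big\{h:\max_{h'}s_D(h')-s_D(h)\le2\big(|D|-(n-k)\big)\Big\}.
\]
Accept a point if every member of $\Hc_D$ accepts it. One deletion changes the left side of the defining inequality by at most $3/2$ and lowers the right side by two. So $\Hc_D$ can only shrink, and the learner is deletion-monotone.

Let $|D|=n$. By the Gumbel-max identity, the maximizer $\hat h$ of $s_D$ has law $\pi(h)\propto e^{-\beta\ell_D(h)}$. Subtracting $2k$ from $s_D(h)$ and using the same identity gives $\Pr[\Hc_D=\{h\}]\ge e^{-2\beta k}\pi(h)$. So $\Hc_D=\{\hat h\}$ with probability at least $1-2\beta k$. On this event every later model equals $\hat h$, because the sets $\Hc_{D'}$ are nonempty. The entropy bound used in Lemma~\ref{lem:ens} and Hoeffding's inequality give
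\[
\E J(\hat h)\le\min_hJ(h)+\frac{\ln|\Hc|}{\beta n}+C\sqrt{\frac{\ln|\Hc|}n}.
\]
The complementary event adds at most $3\beta k$. \qed

\paragraph{Part (b).}
We treat any ticket as part of the seed. The domain consists of a point $o$ and, for each $i\le m$, an applicant $a_i$ and two targets $z_i^0,z_i^1$. All labels are negative. Moving from $a_i$ to either of its targets is free, and every other move costs one. Each member of $\Hc$ accepts exactly one target for each $i$, and nothing else. Put
\[
\mu=\frac1{16m},\qquad\eta=\frac k{4n},\qquad K=\big\lfloor\sqrt{\mu/\eta}\big\rfloor.
\]
Then $2\le K\le\sqrt n$ and $K\eta\le\mu/2$. For integers $t_i\in[-K,K]$, give the points $a_i$, $z_i^1$ and $z_i^0$ the masses $4\mu$, $\mu$ and $\mu+t_i\eta$. The remaining mass, at least $1/2$, goes to $o$.

The objective is a sum over the $m$ groups and $o$. Accepting a target raises its own contribution by half its mass. The applicant $a_i$ contributes at least $2\mu$ if neither target is accepted. So it is optimal to accept only a lighter target in each group, which a member of $\Hc$ does. A group has excess at least $\mu/2$ if the number of accepted targets is not one. It has excess at least $|t_i|\eta/2$ if only the heavier target is accepted.

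Draw the $t_i$ independently. Each equals $K$ with probability $1/4$, equals $-K$ with probability $1/4$, and is otherwise uniform on the integers in $[-K,K]$. Fix $i$ and all other coordinates, and let $P_t$ be the distribution with $t_i=t$. Let $r_t$ and $r'_t$ be the probabilities that $z_i^1$ is accepted after training on $P_t^n$ and on $P_t^{n-k}$. Let $\omega_t$ be the sum, over these two sample sizes, of the probability that the number of accepted targets in group $i$ is not one.

Delete $k$ fixed positions from a sample of $P_t$. If $z_i^1$ becomes accepted, then by monotonicity the number of accepted targets increases, so it cannot equal one both times. Hence $r'_t\le r_t+\omega_t$. Also $P_t\ge(1-2\eta)P_{t-1}$. Lemma~\ref{lem:couple}, monotonicity and the Chernoff bound give $r_t\le r'_{t-1}+e^{-k/6}$. Summing over $t$,
\[
r_K-r_{-K}\le\sum_t\omega_t+2Ke^{-k/6}\le\sum_t\omega_t+\frac14.
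\]
Therefore $\sum_t\omega_t\ge1/4$ or $(1-r_K)+r_{-K}\ge1/2$. The excess of group $i$, averaged over $t_i$ and summed over the two sample sizes, is $\Omega(\mu/K)$ in the first case and $\Omega(K\eta)$ in the second. Both are $\Omega(\sqrt{\mu\eta})$. Summing over the groups gives $\Omega(m\sqrt{\mu\eta})=\Omega(\sqrt{mk/n})$. \qed

\end{document}
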